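\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\begin{document}
\title{On the Large Deviation Property of Recurrence Times\\ under Strong Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when normalized recurrence times converge to the entropy exponentially fast in probability, for stationary finite alphabet sources whose strong mixing coefficients decay at some polynomial rate, however slow. This happens if and only if the source has exponential rates for entropy and the probability that two blocks coincide is exponentially small, uniformly in their lag. In that case we also find the exact exponent of small deviations, apart from at most countably many deviation sizes. Under exponential strong mixing, exponential rates for entropy alone are necessary and sufficient. Neither mixing rate can be replaced by a slower one. The property is also proved for all finitary codings of i.i.d.\ sources, and it passes to an entropy estimator that averages any number of recurrence times.
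\end{abstract}

\section{Introduction}
Let $X$ be a stationary and ergodic source on a finite alphabet, with entropy rate $H$. The Shannon-McMillan-Breiman Theorem~\cite{Shields96} says that $-\frac1n\log P(X_1^n)\to H$ almost surely. Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW} showed that $\frac1n\log R_n$ has the same limit, where $R_n$ is the recurrence time of the block $X_1^n$. Kontoyiannis~\cite{Kont} compared the two quantities closely enough to transfer the central limit theorem from one to the other for a class of mixing sources.

Large deviations of $\frac1n\log R_n$ were first studied for Gibbsian sources, by Collet, Galves and Schmitt~\cite{CGS} and by Chazottes and Ugalde~\cite{CU}; see also~\cite{AACG}. Jain and Bansal~\cite[Theorem 5]{JB} proved that $P(|\frac1n\log R_n-H|>\epsilon)$ decays exponentially for every $\epsilon>0$ if the source is exponentially $\phi$-mixing in both directions and has exponential rates for entropy. They called this conclusion the large deviation property. Coutinho, Rousseau and Saussol~\cite{CRS} obtained related upper bounds for returns to balls, in terms of a rate function for dimension and a rate function for fast returns. Later, Cuneo and Raqu\'epas~\cite{CR} proved a full large deviation principle for sources satisfying upper and lower decoupling inequalities and a periodic approximation condition.

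Both $\phi$-mixing and decoupling restrict what may follow \emph{every} word, however unlikely. Strong mixing ($\alpha$-mixing), the weakest of the classical mixing conditions, does not. In this paper we give a necessary and sufficient condition for the large deviation property when $\alpha(k)=O(k^{-a})$ for some $a>0$, and we compute the exponent of small deviations. In particular, the theorem of Jain and Bansal holds with $\alpha$ in place of $\phi$, and so does its converse. We then show that the polynomial and the exponential rate are the exact thresholds for these two characterizations. Our sources need not be decoupled (Remark 2). On the other hand, we do not claim a full large deviation principle, and~\cite{CR} covers some sources that do not mix at all.

The proof in~\cite{JB} rests on Kim's exponential approximation~\cite{Kim} for the recurrence time of a single word. Abadi and Saussol~\cite{AS} proved an approximation of this kind for all $\alpha$-mixing sources. Its error, however, is additive and too large to be summed over exponentially many words. We treat all words at once, by regarding the set of words seen in a window as a vector in a Hilbert space. The covariance inequality of Dehling and Philipp~\cite{DP} then gives an error that does not depend on the number of words.

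Section II contains definitions and three lemmas. The main theorems are stated in Section III and proved in Section IV. Section V deals with the entropy estimator, and Section VI concludes. All lemmas are proved in the Appendix.

\section{Preliminaries}
Throughout, $X=\{X_i\}_{i\in\mathbb Z}$ is stationary and ergodic with finite alphabet $\mathcal A$, $T$ is the shift, and logarithms are natural. Intervals are intervals of integers. For a given block length $n$, put
$$W_i=X_{i+1}^{i+n},\qquad p(w)=P(W_0=w),\qquad p_n=p(W_0),\qquad R_n=\min\{k\ge1: W_{-k}=W_0\}.$$
Let $\sigma_i^j$ be the sigma field generated by $X_i^j$. The source is \emph{$\alpha$-mixing} if
$$\alpha(k)=\sup_{A\in\sigma_{-\infty}^0,\ B\in\sigma_k^\infty}|P(A\cap B)-P(A)P(B)|\longrightarrow0 .$$
Dividing by $P(A)$ inside the supremum gives $\phi(k)$, so $\alpha(k)\le\phi(k)$. By integrating over level sets, $\alpha(k)$ also bounds the covariance of $[0,1]$-valued variables measurable with respect to the two sigma fields. An $\alpha$-mixing source has a trivial tail field, so either it is constant or $H>0$. We exclude constant sources.

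The \emph{exponent} of a sequence $u_n\ge0$ is $\ex[u_n]=\liminf_n-\frac1n\log u_n$. The sequence is \emph{exponentially small} if its exponent is positive. The exponent of a sum of two sequences is the smaller of their exponents. A word $w\in\mathcal A^n$ is \emph{$\epsilon$-typical} if $e^{-n(H+\epsilon)}\le p(w)\le e^{-n(H-\epsilon)}$.

\medskip\noindent{\bf Definition} \cite{Shields96,JB}\\
$X$ has \emph{exponential rates for entropy} if $P(W_0\text{ is not $\epsilon$-typical})$ is exponentially small for every $\epsilon>0$. It has the \emph{large deviation property} for recurrence times if
$$I(\epsilon):=\ex\Big[P\Big(\Big|\frac{\log R_n}{n}-H\Big|>\epsilon\Big)\Big]>0\qquad\forall~\epsilon>0 .$$

Finitely dependent sources are $\psi$-mixing, and hence have exponential rates for entropy~\cite[Section III.1]{Shields96}.

Our results are expressed through
$$c_n=\sup_{k\ge1}P(W_0=W_{-k}),\qquad \kappa=\ex[c_n],\qquad \Lambda_n(t)=\E\min\{1,tp_n\}.$$
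The number $\kappa$ involves only pairs of blocks. Its role is similar to that of the rate for fast returns in~\cite{CRS}.

Let $F_w(L)$ be the probability that $w$ is one of $W_1,\dots,W_L$. Splitting according to the first occurrence gives the standard identity (see~\cite{HLV})
\begin{equation}\label{id}
F_w(L)=\sum_{j=0}^{L-1}P(W_0=w,\,R_n>j).
\end{equation}
Hence, for integers $L\ge1$ and real $t>0$,
\begin{equation}\label{kac}
L\,P(W_0=w,\,R_n\ge L)\le F_w(L)\le Lp(w),\qquad P(W_0=w,\,R_n>t)\le 1/t .
\end{equation}

\noindent{\bf Grothendieck's Inequality} \cite{Krivine}\\
Let $(a_{ij})$ be a finite real matrix with $|\sum a_{ij}x_iy_j|\le M$ for all $x_i,y_j\in\{-1,1\}$. Then $|\sum a_{ij}\langle u_i,u'_j\rangle|\le2M$ for all vectors $u_i,u'_j$ in the unit ball of a real Hilbert space.

\medskip
Up to the constant, the first lemma is a special case of the inequality in~\cite{DP}.

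\medskip\noindent{\bf Lemma 1:} Let $L\ge n$, and let $\Gamma,\Gamma'$ be finite intervals with $\min\Gamma'-\max\Gamma\ge2L$. Put $S=\{W_i:i\in\Gamma\}$ and $S'=\{W_i:i\in\Gamma'\}$. Then
$$\sum_{w\in\mathcal A^n}\big|P(w\in S\cap S')-F_w(|\Gamma|)F_w(|\Gamma'|)\big|\le8\sqrt{|\Gamma||\Gamma'|}\;\alpha(L).$$

\noindent{\bf Lemma 2:} If $X$ has exponential rates for entropy and $H>0$, then $\max_{1\le k\le2n}P(W_0=W_{-k})$ is exponentially small.

\medskip
For $0<\delta\le\frac12$, put $v(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log|\mathcal A|$. A Hamming ball of radius $\delta n$ in $\mathcal A^n$ has at most $e^{nv(\delta)}$ elements. The third lemma is a counting argument of the kind used by Marton and Shields~\cite{MS}.

\medskip\noindent{\bf Lemma 3:} Let $Z$ be a source on $\mathcal A$ with entropy rate $H_Z$ and with exponential rates for entropy. Suppose that $X_1^n$ and $Z_1^n$ can be coupled, for each $n$, so that the probability of more than $\delta n$ disagreements is exponentially small. Then $|H-H_Z|\le v(\delta)$. If such a $Z$ exists for arbitrarily small $\delta$, then $X$ has exponential rates for entropy.

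\section{Main Theorems}
We begin with upper and lower bounds on both tails of $R_n$. They hold at every block length, with absolute constants.

\medskip\noindent{\bf Theorem 1:} Let $g\ge n$ be an integer, and suppose that $\Delta=3gc_n+16\sum_{j\ge0}\alpha(2^jg)$ is finite. For all real $t>0$ and all integers $L\ge n$ and $j\ge0$,
\begin{align}
P(R_n\le t)&\le3\Lambda_n(t)+\Delta,\label{A}\\
\max\{c_n,\Lambda_n(L)\}&\le6P(R_n<4L)+40\alpha(L),\label{B}\\
P(R_n\ge2\cdot4^jL)&\le P(p_n<1/L)+4\Delta+4\alpha(L)+e^{-2^j/24},\label{C}\\
P\big(p_n\le 1/(6t)\big)&\le2P(R_n>t)+2\Delta.\label{D}
\end{align}

To combine these bounds, define
$$K_-(\epsilon)=\ex\big[\Lambda_n(e^{n(H-\epsilon)})\big],\qquad K_+(\epsilon)=\ex\big[P(p_n<e^{-n(H+\epsilon)})\big],\qquad K=\min\{K_-,K_+\}.$$
These functions are nondecreasing, and they depend only on the laws of the variables $p_n$.

\medskip\noindent{\bf Theorem 2 (Characterization of the Large Deviation Property)}\\
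Suppose that $\alpha(k)=O(k^{-a})$ for some $a>0$.
\begin{enumerate}
\item $X$ has the large deviation property for recurrence times if and only if it has exponential rates for entropy and $\kappa>0$.
\item For $0<\epsilon<\frac{a\kappa}{1+a}$, we have $K(\epsilon-)\le I(\epsilon)\le K(\epsilon+)$. Thus $I(\epsilon)=K(\epsilon)$ at every continuity point of $K$ in this range.
\end{enumerate}

\medskip\noindent{\bf Corollary 1:} An exponentially $\alpha$-mixing source has the large deviation property for recurrence times if and only if it has exponential rates for entropy. In that case $\kappa>0$, and $K(\epsilon-)\le I(\epsilon)\le K(\epsilon+)$ for $0<\epsilon<\kappa$.

\medskip
Since $\alpha\le\phi$, Corollary 1 contains~\cite[Theorem 5]{JB}. The next theorem shows that the characterizations in Corollary 1 and Theorem 2 fail at every slower mixing rate.

\medskip\noindent{\bf Theorem 3:} Let $\gamma:\mathbb N\to(0,1]$ be nonincreasing.
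\begin{enumerate}
\item If $\liminf_k\frac{-\log\gamma(k)}{k}=0$, there is a binary $\alpha$-mixing source with $\alpha(k)\le\gamma(k)$ for all $k$, which has exponential rates for entropy but has $I(1/4)=0$.
\item If $\liminf_k\frac{-\log\gamma(k)}{\log k}=0$, there is such a source which also has $\kappa>0$.
\end{enumerate}

\medskip
There is nevertheless a large class of sources for which no mixing rate is needed. Let $U$ be i.i.d.\ on any alphabet, and let $X_i=\Phi(T^iU)$. The coding is \emph{finitary} if $X_0$ is almost surely determined by a finite window of $U$. That is, for every $\delta>0$ there are an integer $r$, an $\mathcal A$-valued variable $Z_0$ and an event $E_0$, both determined by $U_{-r}^r$, such that $P(E_0)\le\delta/2$ and $X_0=Z_0$ almost surely outside $E_0$.

\medskip\noindent{\bf Theorem 4:} Every finite alphabet finitary coding of an i.i.d.\ source has the large deviation property for recurrence times.

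\medskip
The corresponding statement for the Shannon-McMillan-Breiman Theorem is due to Marton and Shields~\cite{MS}.

\medskip\noindent{\bf Remark 1:} If $\max_xP(X_1=x\mid\sigma_{-\infty}^0)\le\lambda<1$ almost surely, then $c_n\le\lambda^n$. For such sources the condition $\kappa>0$ in Theorem 2 is automatic.

\medskip\noindent{\bf Remark 2:} Consider the stationary binary renewal source in which the distance between consecutive ones equals $m$ with probability $e^{-m}/C$, for $m\in\{1,2,4,8,\dots\}$. It is a function of a geometrically ergodic Markov chain, so it is exponentially $\alpha$-mixing~\cite{Bradley}. Let $N_n$ be the number of ones in $X_1^n$, and let $G,G'$ be the lengths of the gaps covering its two ends. Then $-\log p_n=n+N_n\log C+O(1+G+G')$, so Cram\'er's Theorem gives exponential rates for entropy, and Corollary 1 applies. However, the word $10^{2^j}$ is always followed by $2^j-1$ further zeros. Hence the source is not $\phi$-mixing, and it violates the lower decoupling condition of~\cite{CR}.

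\section{Proofs}
\noindent{\bf Proof of Theorem 1:}\\
We first construct numbers $b(w)\ge0$, not depending on $t$, such that
\begin{equation}\label{key}
P(W_0=w,\,R_n\le t)\le3tp(w)^2+b(w)\quad\forall~t\ge0,\qquad\qquad\sum_wb(w)\le\Delta .
\end{equation}
For $L\ge n$, apply Lemma 1 with $\Gamma=(-6L,-2L]$ and $\Gamma'=(0,L]$. For fixed $w$, the $L$ events $\{W_i=w,\ 3L<R_n\circ T^i\le6L\}$, $i\in\Gamma'$, are disjoint and equally likely. Each implies $w\in S\cap S'$. Since $F_w(4L)F_w(L)\le4L^2p(w)^2$, division by $L$ gives
$$P(W_0=w,\ 3L<R_n\le6L)\le4Lp(w)^2+b_L(w),\qquad b_L(w)\ge0,\qquad\sum_wb_L(w)\le16\alpha(L).$$
Add these inequalities over those $L=2^jg$, $j\ge0$, for which $3L<t$. The corresponding values of $4L$ sum to at most $8t/3$. Also $P(R_n\le3g)\le3gc_n$. Hence \eqref{key} holds with
$$b(w)=P(W_0=w,\,R_n\le3g)+\sum_{j\ge0}b_{2^jg}(w).$$

\emph{Inequalities \eqref{A} and \eqref{D}.} The probability in \eqref{key} is also at most $p(w)$, so it is at most $3p(w)\min\{1,tp(w)\}+b(w)$. Summing over $w$ gives \eqref{A}. If $p(w)\le1/(6t)$, then \eqref{key} gives $P(W_0=w,R_n>t)\ge p(w)/2-b(w)$. Summing over these $w$ gives \eqref{D}.

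\emph{Inequality \eqref{B}.} Put $\pi(w)=P(W_0=w,R_n<4L)$ and $\pi=\sum_w\pi(w)$. Apply Lemma 1 with $\Gamma=(0,L]$ and $\Gamma'=(3L,4L]$. Each word of $S\cap S'$ occupies a position $i\in\Gamma'$ with $R_n\circ T^i<4L$. So $\E|S\cap S'|\le L\pi$, and
$$\sum_wF_w(L)^2\le L\pi+8L\alpha(L).$$
If $\pi(w)\le p(w)/2$, then $F_w(L)\ge Lp(w)/2$ by \eqref{kac}, and so $Lp(w)^2\le4F_w(L)^2/L$. The other words have total probability at most $2\pi$. Therefore $\Lambda_n(L)\le6\pi+32\alpha(L)$.

For $k<4L$, we have $P(W_0=W_{-k})\le\pi$. For $k\ge4L$, Lemma 1 applied to two single positions gives
$$P(W_0=W_{-k})\le\sum_wp(w)^2+8\alpha(L)\le\Lambda_n(L)+8\alpha(L).$$
This proves \eqref{B}.

\emph{Inequality \eqref{C}.} Let $\mathcal B=\{w:p(w)\ge1/L,\ b(w)\le p(w)/4\}$. Then
\begin{equation}\label{Bset}
|\mathcal B|\le L,\qquad P(W_0\notin\mathcal B)\le P(p_n<1/L)+4\Delta .
\end{equation}
Fix $w\in\mathcal B$ and let $N=\lceil1/(12p(w))\rceil$, so that $N\le L$. By \eqref{key} with $t=N-1$, we have $P(W_0=w,R_n\ge N)\ge p(w)/2$. Hence $F_w(L)\ge F_w(N)\ge1/24$ by \eqref{kac}.

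Put $L_i=4^iL$ and $x_i(w)=1-F_w(L_i)$. A word absent from the positions $(0,4L_i]$ is absent from both $(0,L_i]$ and $(3L_i,4L_i]$. Two events have the same covariance as their complements, so Lemma 1 gives
$$x_{i+1}(w)\le x_i(w)^2+\eta_i(w),\qquad\eta_i(w)\ge0,\qquad\sum_w\eta_i(w)\le8L_i\alpha(L).$$
The map $x\mapsto x^2$ is increasing and $2$-Lipschitz on $[0,1]$. By induction,
$$x_j(w)\le(23/24)^{2^j}+\sum_{i<j}2^{j-1-i}\eta_i(w),\qquad\text{so}\qquad\sum_{w\in\mathcal B}x_j(w)\le Le^{-2^j/24}+4L_j\alpha(L).$$
Finally, \eqref{id} gives $L_jP(W_0=w,R_n\ge2L_j)\le F_w(2L_j)-F_w(L_j)\le x_j(w)$. Summing over $w\in\mathcal B$ and using \eqref{Bset} proves \eqref{C}.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem 2:}\\
We need three simple facts. First, mixing and Jensen's inequality give $c_n\ge\lim_kP(W_0=W_{-k})=\E p_n\ge e^{\E\log p_n}$, so $\kappa\le H$. Second, for every $\delta>0$,
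$$\Lambda_n(e^{n(H-\epsilon)})\ge e^{-n(\epsilon+\delta)}P(p_n\ge e^{-n(H+\delta)}),$$
so $K_-(\epsilon)\le\epsilon$ by the Shannon-McMillan-Breiman Theorem. Third,
$$P(p_n>e^{-n(H-\epsilon)})\le\Lambda_n(e^{n(H-\epsilon)})\le P(p_n>e^{-n(H-\epsilon/2)})+e^{-n\epsilon/2},$$
so $X$ has exponential rates for entropy if and only if $K(\epsilon)>0$ for all $\epsilon>0$.

For $0<\epsilon<H$, use \eqref{B} with $L=\lfloor e^{n(H-\epsilon)}/4\rfloor$. For large $n$, we have $L\ge n$ and $\Lambda_n(e^{n(H-\epsilon)})\le8\Lambda_n(L)$. Hence
\begin{equation}\label{E1}
\min\{\kappa,K_-(\epsilon)\}\ge\min\{I(\epsilon),\,a(H-\epsilon)\}.
\end{equation}

Now suppose that $\kappa>0$, and put $\kappa_*=a\kappa/(1+a)$. With $g=\lceil e^{n\kappa/(1+a)}\rceil$, we have $\Delta=3gc_n+O(g^{-a})$, so $\ex[\Delta]\ge\kappa_*$. Let $0<\epsilon'<\epsilon<\epsilon''$. Use \eqref{A} with $t=e^{n(H-\epsilon)}$, and \eqref{C} with $L=\lceil e^{n(H+\epsilon')}\rceil$ and $j=\lfloor n(\epsilon-\epsilon')/2\rfloor$. Then $2\cdot4^jL\le e^{n(H+\epsilon)}$ for large $n$. Moreover $\ex[\alpha(L)]\ge aH\ge\kappa_*$, and the last term of \eqref{C} has infinite exponent. Therefore
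\begin{equation}\label{E2}
I(\epsilon)\ge\min\{K(\epsilon'),\kappa_*\}.
\end{equation}
Similarly, \eqref{D} with $t=e^{n(H+\epsilon)}$ gives
\begin{equation}\label{E3}
K_+(\epsilon'')\ge\min\{I(\epsilon),\kappa_*\}.
\end{equation}

If $X$ has exponential rates for entropy and $\kappa>0$, then \eqref{E2} gives the large deviation property. Conversely, suppose that $I(\epsilon)>0$ for all $\epsilon>0$. Then \eqref{E1} and monotonicity show that $\kappa>0$ and that $K_-$ is positive. So \eqref{E3} applies, and $K_+$ is positive too. This proves part 1.

For part 2, let $0<\epsilon<\kappa_*$. Since $\kappa\le H$, we have $\epsilon<a(H-\epsilon)$. As $K_-(\epsilon)\le\epsilon$, inequality \eqref{E1} forces
$$I(\epsilon)\le K_-(\epsilon)\le\epsilon<\kappa_* .$$
Then \eqref{E3} gives $I(\epsilon)\le K_+(\epsilon'')$, and so $I(\epsilon)\le K(\epsilon'')$. Since $K(\epsilon')\le\epsilon'<\kappa_*$, inequality \eqref{E2} gives $I(\epsilon)\ge K(\epsilon')$. Let $\epsilon'\uparrow\epsilon$ and $\epsilon''\downarrow\epsilon$.\hfill$\square$

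\medskip\noindent{\bf Proof of Corollary 1:}\\
Theorem 2 applies with every $a>0$. So it suffices to show that exponential rates for entropy imply $\kappa>0$. Lemma 2 covers the lags $k\le2n$. For $k>2n$, Lemma 1 gives
$$P(W_0=W_{-k})\le\E p_n+8\alpha(n)\le P(p_n>e^{-nH/2})+e^{-nH/2}+8\alpha(n).$$
The right side does not depend on $k$ and is exponentially small.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem 3:}\\
Starting from fair coin tosses, we repeatedly overwrite a few blocks with copies of earlier blocks. Planting repetitions by a coding that changes few symbols is an idea of Shields~\cite{Shields97}. Here the copies must also respect the mixing rate and preserve exponential rates for entropy.

Call a binary source $Z$ a \emph{block code of range $r\ge1$} if $Z_i=\Phi(U_{i-r}^i)$ for a finite alphabet i.i.d.\ source $U$. Given such a $Z$, a number $0<\delta\le1/100$ and an integer $n\ge r$, put
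$$D=\lceil3/\delta\rceil,\qquad\ell=2Dn,\qquad q=e^{-\delta n},$$
and let $d\ge2\ell$ be an integer. Let $M_i$, $i\in\mathbb Z$, be i.i.d.\ and independent of $U$, equal to $0$ with probability $1-q$ and otherwise uniform on $(d,2d]$.

Call $i$ \emph{active} if $M_i\ne0$ and $M_{i-\ell}=\dots=M_{i-1}=0$. An active $i$ has the \emph{target} $(i,i+n]$ and the \emph{template} $(i-M_i,\,i-M_i+n]$. Active sites are more than $\ell$ apart, so targets are disjoint. Define $Z'_u=Z_{u-M_i}$ if $u$ is in the target of $i$, and $Z'_u=Z_u$ if $u$ is in no target. Then $Z'$ is a block code of $(U,M)$ of range $3d$, and $P(Z'_0\ne Z_0)\le nq$.

\medskip\noindent{\bf Lemma 4:} If $n$ is large enough, depending only on $r$ and $\delta$, then the following hold.
\begin{enumerate}
\item[(i)] $P(R_n(Z')\le2d)\ge q/2$.
\item[(ii)] $\alpha_{Z'}(k)\le\alpha_Z(k)+q^{1/3}\mathbf 1\{k\le3d\}$ for all $k\ge1$.
\item[(iii)] For every $m\ge1$, the restrictions of $Z$ and $Z'$ to $(0,m]$ can be coupled so that the probability of more than $\delta m$ disagreements is at most $\delta e^{-m}$.
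\item[(iv)] Suppose that $d\ge e^{n/4}$. For all $m,k\ge1$, the restrictions of $Z$ and $Z'$ to $(0,m]\cup(-k,m-k]$ can be coupled so that the probability of more than $2\delta m+4n\mathbf 1\{m\ge100n\}$ disagreements is at most $\delta e^{-m/500}$.
\end{enumerate}

\medskip
\emph{Construction.} Let $Z^{(0)}=Y$ be i.i.d.\ fair bits, and put $\delta_j=2^{-j}/100$ for $j\ge0$. For $j\ge1$, obtain $Z^{(j)}$ from $Z^{(j-1)}$ by the above operation with parameters $\delta_j,n_j,d_j$, and write $D_j,\ell_j,q_j$ accordingly. We take $d_j=2\ell_j$ for part 1 and $d_j=\lceil e^{n_j/4}\rceil$ for part 2. Choose $n_j$ so large that Lemma 4 applies, that $2\ell_j\le d_j\le\frac12e^{0.3n_j}$, and that
\begin{equation}\label{ch1}
n_j\ge2n_i,\qquad n_jq_j\le2^{-j}\frac{q_i}{12d_i}\qquad(1\le i<j).
\end{equation}
All these conditions hold for every sufficiently large $n_j$. We require in addition that
\begin{equation}\label{ch2}
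q_j^{1/3}\le2^{-j}\gamma(3d_j).
\end{equation}
To meet \eqref{ch2}, let $k\to\infty$ along a sequence realizing the lower limit in the hypothesis. Take $n_j=\lfloor k/(12D_j)\rfloor$ in part 1 and $n_j=\lfloor3\log k\rfloor$ in part 2. Then $3d_j\le k$ for large $k$, so $\gamma(3d_j)\ge\gamma(k)=e^{-o(n_j)}$, and \eqref{ch2} eventually holds.

Since $\sum_jn_jq_j<\infty$, each coordinate almost surely changes only finitely often. Let $X$ be the limit of $Z^{(j)}$. It is stationary.

\emph{Mixing.} In the definition of $\alpha(k)$, it suffices to use events depending on finitely many coordinates, and the probabilities of these events converge. Hence (ii) and \eqref{ch2} give
$$\alpha_X(k)\le\sum_{j\ge1:\,3d_j\ge k}2^{-j}\gamma(3d_j)\le\gamma(k).$$
The sum tends to $0$ as $k\to\infty$. So $X$ is $\alpha$-mixing, and in particular ergodic.

\emph{Entropy.} Fix $j\ge0$ and $m$. Compose the couplings in (iii) for the steps $j+1,\dots,J$, and take a limit point as $J\to\infty$. Since $\sum_{i>j}\delta_i=\delta_j$, this couples $X$ and $Z^{(j)}$ on $(0,m]$ so that more than $\delta_jm$ disagreements have probability at most $e^{-m}$. Each $Z^{(j)}$ is finitely dependent. By Lemma 3, $X$ has exponential rates for entropy, and the case $j=0$ gives $H\ge\log2-v(0.01)>0.6$.

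\emph{Recurrence.} The event $\{R_{n_j}\le2d_j\}$ depends on at most $3d_j$ coordinates. By \eqref{ch1}, the probability that one of them changes after step $j$ is at most $3d_j\sum_{i>j}n_iq_i\le q_j/4$. So (i) gives
$$P\Big(\frac{\log R_{n_j}(X)}{n_j}\le0.3\Big)\ge\frac14e^{-\delta_jn_j}.$$
Since $0.3<H-1/4$ and $\delta_j\to0$, we get $I(1/4)=0$.

\emph{Coincidences in part 2.} Fix $m,k\ge1$, and compose the couplings in (iv) in the same way. By \eqref{ch1},
$$\sum_{j\ge1}\big(2\delta_jm+4n_j\mathbf 1\{m\ge100n_j\}\big)\le0.02m+0.08m=0.1m .$$
So $X$ and $Y$ can be coupled on $(0,m]\cup(-k,m-k]$ with at most $0.1m$ disagreements, except with probability at most $e^{-m/500}$. If there are at most $0.1m$ disagreements and $X_1^m=X_{1-k}^{m-k}$, then $Y_i\ne Y_{i-k}$ for at most $0.2m$ indices $i\in(0,m]$. The indicators of the events $Y_i\ne Y_{i-k}$ are independent fair bits. Hoeffding's inequality now gives $c_m\le e^{-0.18m}+e^{-m/500}$, so $\kappa\ge1/500$.\hfill$\square$

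\medskip\noindent{\bf Proof of Theorem 4:}\\
Fix $0<\delta<1/4$. Take $r,Z_0,E_0$ from the definition of a finitary coding, and let $Z_i,E_i$ be their shifts. Let $G_i$ be the event that at most $\delta n$ of $E_{i+1},\dots,E_{i+n}$ occur. Hoeffding's inequality, applied in each residue class modulo $2r+1$, shows that $P(G_0^c)$ is exponentially small (compare~\cite{Steif}). The source $Z$ is finitely dependent and $\delta$ is arbitrary. By Lemma 3, $X$ has exponential rates for entropy and $H_Z\ge H-v(\delta)$.

There are at most $e^{n(H+\epsilon/2)}$ words that are $\epsilon/2$-typical. Hence \eqref{kac} gives
$$P(R_n>e^{n(H+\epsilon)})\le P(W_0\text{ is not $\epsilon/2$-typical})+e^{-n\epsilon/2},$$
which is exponentially small. This use of Kac's bound was noted in~\cite[Remark 7]{JB}.

For the lower tail we may assume that $0<\epsilon<H$. By Lemma 2, $P(R_n\le2n)$ is exponentially small. We cannot require $G_{-k}$ for all $k\le e^{n(H-\epsilon)}$, but we need it only for $k=R_n$. The event $\{R_n\circ T^k=k\}$ says that the next occurrence of $W_0$ is at position $k$, so these events are disjoint. By stationarity,
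$$\sum_{k\ge1}P(R_n=k,\,G_{-k}^c)=\sum_{k\ge1}P(R_n\circ T^k=k,\,G_0^c)\le P(G_0^c).$$
Thus, outside an event of exponentially small probability, $R_n>2n$, both $G_0$ and $G_{-R_n}$ occur, and $Z_1^n$ is $\delta$-typical for $Z$. If moreover $R_n=k$, then $Z_1^n$ and $Z_{1-k}^{n-k}$ disagree in at most $2\delta n$ places. For fixed $k>2n$ and $n\ge2r$, these two blocks are independent. So the probability that $Z_1^n$ is $\delta$-typical and this close to $Z_{1-k}^{n-k}$ is at most $e^{nv(2\delta)}e^{-n(H_Z-\delta)}$. The sum over $k\le e^{n(H-\epsilon)}$ is at most
$$e^{-n(\epsilon-v(2\delta)-v(\delta)-\delta)},$$
which is exponentially small once $\delta$ is small enough.\hfill$\square$

\section{Estimator for Entropy}
Jain and Bansal~\cite{JB} introduced the estimator
$$J_n=\frac1{Q(n)}\sum_{i=1}^{Q(n)}\frac{\log R_n\circ T^i}{n}$$
and bounded its deviations when $Q(n)$ grows polynomially. This restriction can be removed.

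\medskip\noindent{\bf Proposition 1:} For any positive integers $Q(n)$ and any $\epsilon>0$, we have $\ex[P(|J_n-H|>\epsilon)]\ge I(\epsilon-)$. In particular, if $X$ has the large deviation property for recurrence times, then these probabilities are exponentially small and $J_n\to H$ almost surely.

\medskip\noindent{\bf Proof:} Put $\xi_n=|\frac1n\log R_n-H|$ and fix $0<\epsilon'<\epsilon$. Then $|J_n-H|-\epsilon'$ is at most the average of the variables $(\xi_n\circ T^i-\epsilon')^+$. Let $B>\max\{H,\epsilon\}$. For $u\ge B$, \eqref{kac} gives $P(\xi_n>u)\le|\mathcal A|^ne^{-nu}$. By Markov's inequality and stationarity,
$$(\epsilon-\epsilon')P(|J_n-H|>\epsilon)\le\int_{\epsilon'}^\infty P(\xi_n>u)\,du\le B\,P(\xi_n>\epsilon')+|\mathcal A|^ne^{-nB}.$$
The exponent of the right side is $\min\{I(\epsilon'),B-\log|\mathcal A|\}$. Let $B\to\infty$ and $\epsilon'\uparrow\epsilon$. Almost sure convergence follows from the Borel-Cantelli Lemma.\hfill$\square$

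\section{Conclusion}
For polynomially $\alpha$-mixing sources, the large deviation property of recurrence times is decided by the probabilities of single blocks and of coincidences between two blocks. Under exponential $\alpha$-mixing, single blocks suffice. Both statements fail at every slower rate, although finitary codings of i.i.d.\ sources have the property whatever their mixing rate. We have not determined whether the range $\epsilon<a\kappa/(1+a)$ in Theorem 2 is optimal. It would also be interesting to know how much the averaging in $J_n$ improves on the exponent in Proposition 1.

\section*{Appendix}
\noindent{\bf Proof of Lemma 1:}\\
For possible values $s,s'$ of $S,S'$, put $a_{ss'}=P(S=s,S'=s')-P(S=s)P(S'=s')$. The set $S$ depends on coordinates up to $\max\Gamma+n$, and $S'$ depends on coordinates from $\min\Gamma'+1$ on. These indices are at least $L$ apart. For signs $x_s,y_{s'}$, the sum $\sum a_{ss'}x_sy_{s'}$ equals $\Cov(x_S,y_{S'})$, so its absolute value is at most $4\alpha(L)$.

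Let $\theta_w$ be the sign of $P(w\in S\cap S')-F_w(|\Gamma|)F_w(|\Gamma'|)$. Define vectors in $\mathbb R^{\mathcal A^n}$ by $u_s=(\theta_w\mathbf 1\{w\in s\})_w$ and $u'_{s'}=(\mathbf 1\{w\in s'\})_w$. Their norms are at most $\sqrt{|\Gamma|}$ and $\sqrt{|\Gamma'|}$. The sum in the lemma equals $\sum a_{ss'}\langle u_s,u'_{s'}\rangle$, and Grothendieck's inequality gives the bound.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma 2:}\\
Fix $k\le2n$ and put $\delta=H/10$. On the event $W_{2n}=W_{2n-k}$, we have $X_i=X_{i-k}$ for $2n<i\le3n$, so $X_1^{2n}$ determines $X_1^{3n}$. The part of this event on which both words are $\delta$-typical therefore has probability at most $e^{2n(H+\delta)}e^{-3n(H-\delta)}=e^{-nH/2}$. The probability that one of the words is not $\delta$-typical is exponentially small and does not depend on $k$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma 3:}\\
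Fix $\eta>0$ and write $v=v(\delta)$. Outside an event of exponentially small probability, $Z_1^n$ is $\eta$-typical for $Z$ and lies within Hamming distance $\delta n$ of $X_1^n$.

At most $e^{n(H_Z+\eta+v)}$ words lie within distance $\delta n$ of a word that is $\eta$-typical for $Z$. Those among them with $p(w)<e^{-n(H_Z+v+2\eta)}$ have total probability at most $e^{-n\eta}$ under $X$.

At most $e^{n(H_Z-v-2\eta)}$ words have $p(w)>e^{-n(H_Z-v-2\eta)}$. So at most $e^{n(H_Z-2\eta)}$ words lie within distance $\delta n$ of one of these. Those among them that are $\eta$-typical for $Z$ have total probability at most $e^{-n\eta}$ under $Z$.

Hence $P(|-\frac1n\log p_n-H_Z|>v+2\eta)$ is exponentially small for every $\eta>0$. The Shannon-McMillan-Breiman Theorem gives $|H-H_Z|\le v$. Consequently $P(|-\frac1n\log p_n-H|>2v+2\eta)$ is exponentially small. The second claim follows because $v(\delta)\to0$ as $\delta\to0$.\hfill$\square$

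\medskip\noindent{\bf Proof of Lemma 4:}\\
\emph{Part (i).} Suppose that $M_0\ne0$, and that $M_i=0$ whenever $-\ell\le i<0$ or $|i+M_0|<n$. Then $0$ is active and its template meets no target, so $R_n(Z')\le M_0\le2d$. This event has probability at least $q(1-(\ell+2n)q)$, which exceeds $q/2$ for large $n$.

\emph{Part (ii).} We have $\alpha_{Z'}(k)=0$ for $k>3d$ and $\alpha_Z(r+1)=0$. By monotonicity, it suffices to treat $k\le r+1$. Let $f$ and $h$ be indicators of events depending on finitely many coordinates of $Z'_{\le0}$ and $Z'_{\ge k}$, respectively.

We first modify $h$. Let $\Sigma$ be the union of the intervals $(i-M_i-r,\,i-M_i+n]$ over all $i\ge0$ with $M_i\ne0$. This set depends only on $M_{\ge0}$. For a given site $u$, each of the $d$ possible shifts is compatible with at most $n+r$ values of $i$. Hence
\begin{equation}\label{sparse}
P(u\in\Sigma)\le\rho:=(n+r)q\qquad\forall~u\in\mathbb Z .
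\end{equation}
Put $h'=0$ if $\Sigma$ meets $[-r,r]$. Otherwise, let $h'$ be the value of $h$ computed with all $M_i$, $i<0$, replaced by $0$. This replacement does not affect $Z'_{\ge k}$ when $M_{-\ell}=\dots=M_{-1}=0$. So
$$\E|h-h'|\le\ell q+(2r+1)\rho .$$
If $\Sigma$ avoids $[-r,r]$, each of its defining intervals lies in $(r,\infty)$ or in $\Sigma^-=\Sigma\cap(-\infty,-r)$. Since $k\le r+1$, it follows that $h'$ is a function of $M_{\ge0}$, $Z_{\ge k}$ and $U_{\Sigma^-}$. Put $V=U_{\ge-r}$, which determines $Z_{\ge k}$. Then $h'$ is measurable with respect to $\mathcal G=\sigma(V,M_{\ge0},U_{\Sigma^-})$. Also, $(M_{\ge0},U_{<-r})$ is independent of $V$, so $\E[h'\mid V]$ is a $[0,1]$-valued function of $Z_{\ge k}$.

The variable $f$ is a function of $Z_{\le0}$ and $M_{<0}$. Averaging over $M_{<0}$ gives a $[0,1]$-valued function $\bar f$ of $Z_{\le0}$ with $\Cov(f,h')=\Cov(\bar f,h')$.

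Next we use the fact that a sparse independent sample of i.i.d.\ variables reveals little about any function of them; see Galicza and Pete~\cite{GP}. Conditionally on $V$, take the Efron-Stein decomposition~\cite{ES} of $\bar f$ in the independent variables $U_u$, $u<-r$. This is an orthogonal sum $\bar f=\sum_\tau f_\tau$ over finite sets $\tau\subset(-\infty,-r)$, such that $\E[\bar f\mid V,U_s]=\sum_{\tau\subset s}f_\tau$ for each fixed set $s\subset(-\infty,-r)$. Since $M_{\ge0}$ is independent of $U$, \eqref{sparse} gives
$$\E\big(\E[\bar f\mid\mathcal G]-\E[\bar f\mid V]\big)^2=\sum_{\tau\ne\emptyset}P(\tau\subset\Sigma^-)\,\E f_\tau^2\le\rho .$$
Hence $\Cov(\bar f,h')$ is within $\sqrt\rho$ of $\Cov(\E[\bar f\mid V],h')=\Cov(\bar f,\E[h'\mid V])$. The last covariance has absolute value at most $\alpha_Z(k)$. Altogether, for large $n$,
$$|\Cov(f,h)|\le\alpha_Z(k)+\sqrt\rho+\ell q+(2r+1)\rho\le\alpha_Z(k)+q^{1/3}.$$

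\emph{Parts (iii) and (iv).} Let $\Gamma$ be the interval in (iii), or the union of the two intervals in (iv).

For small and large $m$, we use the given joint law of $Z$ and $Z'$. If $m\le2r/\delta$, a target meets $\Gamma$ with probability at most $2(m+n)q$, which is below $\delta e^{-m}$ for large $n$. For any $m$, an interval of length $m$ meets at most $m/\ell+2$ targets, so it contains at most $m/(2D)+2n$ disagreements. This proves (iii) for $m\ge Dn$ and (iv) for $m\ge100n$.

Since $D\ge100$, in all remaining cases $2r/\delta<m<Dn$. Then $m+n+r\le\ell$, and an interval of length $m$ meets at most one target. Call a target \emph{relevant} if it meets $\Gamma$, and put $\Gamma^+=\Gamma+[-r,0]$. Call $M$ \emph{good} if the templates of the relevant targets are disjoint from each other and from $\Gamma^+$.

In (iii), $M$ is always good, because a relevant template ends before $m+n-d\le-\ell$. In (iv), condition on the set $\{i:M_i\ne0\}$, which determines the relevant targets. There are at most two of them, and their shifts are independent and uniform on $d$ values. Each template meets $\Gamma^+$ with probability at most $2\ell/d$, and the two templates meet with probability at most $\ell/d$. Here $m<100n$, so for large $n$,
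$$P(M\text{ is not good})\le5\ell/d\le\delta e^{-n/5}\le\delta e^{-m/500}.$$

If $M$ is good, put $\tilde U_u=U_{u-M_i}$ when $u$ lies in the relevant target of an active $i$, and $\tilde U_u=U_u$ elsewhere. If $M$ is not good, put $\tilde U=U$. In both cases, given $M$, the variables $\tilde U_u$, $u\in\Gamma^+$, are distinct coordinates of $U$. So $\tilde Z_u=\Phi(\tilde U_{u-r}^u)$, $u\in\Gamma$, has the law of $Z$ on $\Gamma$.

When $M$ is good, $\tilde Z$ and $Z'$ can disagree on $\Gamma$ only at the first $r$ sites of a relevant target and at the $r$ sites following it. This gives at most $2r<\delta m$ disagreements for each relevant target. So $(\tilde Z,Z')$ is the required coupling.\hfill$\square$

\end{document}
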